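\documentclass{article}
\usepackage{times}
\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbf{E}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Convergence Proof for Double Quantization\\ in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Asynchronous training with quantized models and gradients incurs errors from sampling, rounding and delay. Yu, Wu and Huang proved that their algorithm AsyLPG nevertheless converges at rate $O(1/T)$ on nonconvex composite problems. We give a short proof of this theorem, in which the three errors are bounded together by the movement of the iterates during one epoch. In particular, (i) the proof has no variance decomposition, no counting of delays and no Lyapunov function, (ii) it gives a smaller bound under weaker hypotheses, allowing arbitrary samples, arbitrary delays within an epoch and biased rounding, and (iii) the guarantee for Sparse-AsyLPG follows as a special case.
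\end{abstract}

\section{Introduction}

A distributed optimizer loses time when it sends long messages and when it waits for slow workers. The algorithm AsyLPG of Yu, Wu and Huang \cite{ywh} reduces both costs. It is an asynchronous proximal version of SVRG \cite{svrg} with \emph{double quantization}: the master rounds the model that it sends, and each worker rounds the gradient that it returns. The algorithm solves
\begin{equation}
\label{eq:problem}
\min_{x\in\Omega} P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum\nolimits_{i=1}^n f_i(x),
\end{equation}
with smooth, possibly nonconvex losses $f_i$, a convex regularizer $h$ and a convex set $\Omega\subseteq\mathbb{R}^d$. The main theorem of \cite{ywh}, restated below as Theorem~\ref{thm:ywh}, says that AsyLPG keeps the $O(1/T)$ rate of the serial full-precision method.

Three steps account for the length of its proof. The first is a variance bound, which uses unbiasedness to separate the effects of sampling, of the two quantizers and of delay. It leaves two distances to be controlled. The second step handles the distance to the snapshot, through a Lyapunov function with recursively defined weights. The third handles the distance to the stale iterate, through a double sum over delay windows.

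We show that all three can be omitted. A worker returns the difference of two gradients of the same loss, one of them taken at the snapshot. The \emph{whole message} is therefore small when the iterates are close to the snapshot, whichever loss was sampled and whichever iterate of the epoch was read. At the step sizes that the theorem permits, we can afford to count the whole message as error. Our contributions are as follows.

(i) We prove the theorem from the descent inequality for a proximal step and one estimate of the gradient error (Lemma~\ref{lem:error}). Each takes a few lines and is proved here.

(ii) The same proof strengthens the statement (Theorem~\ref{thm:main}). It removes the assumption of unbiased sampling, the delay term in the step size condition, and a factor $1/(1-2\rho)$ in the bound.

(iii) We obtain the theorem of \cite{ywh} on Sparse-AsyLPG by substituting one constant (Theorem~\ref{thm:sparse}).

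The paper \cite{ywh} also has a separate result on a momentum method for convex problems, which we do not treat.

\section{Related Work}

The proof in \cite{ywh} extends the Lyapunov analysis of nonconvex proximal SVRG by Reddi et al.\ \cite{reddi}. We know of no other proof for AsyLPG, but simpler analyses exist for related methods, and we borrow from them.

\textbf{Variance reduction.}
Li and Li \cite{lili} avoided the Lyapunov function for serial, unquantized proximal SVRG, while keeping the variance bound. Charging the gradient errors of an epoch to its squared step lengths is familiar from recursive estimators \cite{spider,spiderboost}. The closest argument with delays is that of Jiang, Yu and Li \cite[Theorem 2]{jiang}, for a recursive estimator with $h=0$ and no quantization. They observed that a full gradient computation caps the delay at the epoch length. Their proof splits the error into a centered sampling part and a delayed part, and bounds the latter by counting windows.

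\textbf{Biased gradients.}
Viewing an incremental method as gradient descent with errors is a standard approach to aggregated gradient methods \cite{iag}; Zhu, Heath and Mitra \cite{zhu} used it in a short joint analysis of SAG, SAGA and IAG. Malinovsky et al.\ \cite{malinovsky} analyzed SVRG with shuffled and cyclic samples at step sizes $O(1/(Ln))$. The possibility of biased gradient quantization in AsyLPG is mentioned without proof in \cite{ywh}.

\textbf{Descent inequalities.}
We claim no novelty for Lemma~\ref{lem:descent}. It is the one-step inequality of \cite{reddi} with a slightly better coefficient, and for $h=0$ it appears in \cite{page}. We derive it from the usual quadratic model of $P$, whose minimum value is the forward-backward envelope \cite{fbe}; see \cite{fh} for a use of this envelope in stochastic nonconvex optimization.

Our argument differs from \cite{ywh,reddi,lili,jiang} in that it never centers the error, so no cross term has to vanish in expectation. It also never compares the stale iterate with the current one, so the delay needs no estimate of its own.

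\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $x^*$ for a minimizer of (\ref{eq:problem}). The constraint $x\in\Omega$ is enforced by the proximal step, so we include it in $h$. Thus $h$ is proper, closed and convex, and it is finite at the initial point $x^0$. The proximal operator and the gradient mapping are
\[
\prox_{\eta h}(x)=\argmin_y\Big\{h(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad
G_\eta(x)=\frac{x-\prox_{\eta h}(x-\eta\nabla f(x))}{\eta}.
\]

\section{Preliminary}

\subsection{Quantization}

Let $b\ge2$ be the number of bits. For a nonzero $v\in\mathbb{R}^d$, put $\delta=\|v\|_\infty/(2^{b-1}-1)$. Each coordinate $v_i$ lies between consecutive multiples $z$ and $z+\delta$ of $\delta$. The quantizer $Q_b$ rounds it to one of the two, using fresh randomness, so that the mean is $v_i$. We set $Q_b(0)=0$. The mean squared error in coordinate $i$ is $(v_i-z)(z+\delta-v_i)\le\delta^2/4$, which gives the standard bound
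\begin{equation}
\label{eq:quant}
\E_Q\|Q_b(v)-v\|^2\le\Delta\|v\|^2,\qquad \Delta=\frac{d}{4(2^{b-1}-1)^2}.
\end{equation}

\subsection{Asynchronous Communication}

Training runs for $S$ epochs of $m$ updates each, and $T=Sm$. We look at one epoch at a time and call its iterates $x_0,\dots,x_m$. The first of these is the \emph{snapshot}, which all machines store. Update $t$ uses a message computed from a possibly stale iterate $x_{D(t)}$ of the same epoch, so $0\le D(t)\le t$. In the notation of \cite{ywh}, our $x_0$, $x_t$ and $x_{D(t)}$ are $\tilde x^s$, $x_t^{s+1}$ and $x_{D(t)}^{s+1}$.

\section{Algorithms}

The following three assumptions are made in \cite{ywh}. We list all of them in order to state the original theorem, but we will need only the second.

\begin{assumption}
\label{as:unbiased}
The sampled index $a$ satisfies $\E_a\nabla f_a(x)=\nabla f(x)$, and different iterations make independent random draws.
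\end{assumption}

\begin{assumption}
\label{as:smooth}
Every gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}
\label{as:delay}
There is a constant $\tau$ with $t-D(t)\le\tau$ for all $t$.
\end{assumption}

As in the proof of \cite{ywh}, Assumption~\ref{as:smooth} is applied on a convex set that contains the iterates and their quantized copies.

\subsection{Double Quantization: AsyLPG}

Algorithm~\ref{alg:asylpg} lists the operations of AsyLPG in the order of the master's updates. The master quantizes the model with $b_x$ bits, subject to
\begin{equation}
\label{eq:model}
\E_Q\|q_t-x_{D(t)}\|^2\le\mu\|x_{D(t)}-x_0\|^2,
\end{equation}
where $q_t$ is the transmitted vector and $\mu\ge0$ is a parameter of the algorithm. When $x_{D(t)}=x_0$, it sends only a flag and the worker takes $q_t=x_0$.

\begin{algorithm}[tb]
\caption{AsyLPG \cite{ywh}}
\label{alg:asylpg}
\begin{algorithmic}[1]
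\STATE \textbf{Input:} $S$, $m$, $\eta$, $b_x$, $b$, $\tilde x^0=x^0$;
\FOR{$s=0,\dots,S-1$}
\STATE Set $x_0=\tilde x^s$ and compute $\nabla f(x_0)$;
\FOR{$t=0,\dots,m-1$}
\STATE \textbf{Master:} send $q_t=Q_{b_x}(x_{D(t)})$, subject to (\ref{eq:model});
\STATE \textbf{Worker:} sample $a_t\in\{1,\dots,n\}$ and form $\alpha_t=\nabla f_{a_t}(q_t)-\nabla f_{a_t}(x_0)$;
\STATE \textbf{Worker:} return $\zeta_t=Q_b(\alpha_t)$;
\STATE \textbf{Master:} set $u_t=\zeta_t+\nabla f(x_0)$ and $x_{t+1}=\prox_{\eta h}(x_t-\eta u_t)$;
\ENDFOR
\STATE $\tilde x^{s+1}=x_m$;
\ENDFOR
\STATE \textbf{Output:} $x_{out}$, drawn uniformly from the $T$ iterates $x_0,\dots,x_{m-1}$ of all epochs.
\end{algorithmic}
\end{algorithm}

The result that we reprove is the following.

\begin{theorem}[{\cite[Theorem 2]{ywh}}]
\label{thm:ywh}
Let Assumptions \ref{as:unbiased}, \ref{as:smooth} and \ref{as:delay} hold, and let $\eta=\rho/L$ with $0<\rho<\frac12$ and
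\begin{equation}
\label{eq:old}
8\rho^2m^2(\mu+1)(\Delta+2)+2\rho^2(\mu+1)(\Delta+2)\tau^2+\rho\le1.
\end{equation}
Then Algorithm~\ref{alg:asylpg} satisfies
\[
\E\|G_\eta(x_{out})\|^2\le\frac{2L(P(x^0)-P(x^*))}{\rho(1-2\rho)T}.
\]
\end{theorem}

\subsubsection{Theoretical Analysis}

Taking full expectations in (\ref{eq:model}) and (\ref{eq:quant}) shows that every update of AsyLPG satisfies
\begin{equation}
\label{eq:precision}
\E\|q_t-x_{D(t)}\|^2\le\mu\,\E\|x_{D(t)}-x_0\|^2,\qquad
\E\|\zeta_t-\alpha_t\|^2\le\omega\,\E\|\alpha_t\|^2
\end{equation}
with $\omega=\Delta$. We use nothing else about the quantizers. From now on, Steps 5 and 7 may therefore produce any $q_t$ and $\zeta_t$ that obey (\ref{eq:precision}) for some constants $\mu,\omega\ge0$. Subject to this, the indices $a_t$ and $D(t)\in\{0,\dots,t\}$ may be chosen in any way.

Define the gradient error and the movement of the epoch by
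\[
e_t=u_t-\nabla f(x_t),\qquad V=\sum\nolimits_{t=0}^{m-1}\|x_{t+1}-x_t\|^2.
\]
A single bound covers all the errors of the epoch.

\begin{lemma}
\label{lem:error}
Under Assumption~\ref{as:smooth} and (\ref{eq:precision}), for $0\le t<m$,
\[
\E\|e_t\|^2\le 8(\mu+1)(\omega+2)L^2m\,\E V.
\]
\end{lemma}

The decrease of $P$ over the epoch contains a multiple of $V$, which pays for these errors.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:smooth} and (\ref{eq:precision}) hold, and let $\eta=\rho/L$ with $\rho>0$ and
\begin{equation}
\label{eq:new}
8\rho^2m^2(\mu+1)(\omega+2)+\rho\le1.
\end{equation}
Then
\begin{equation}
\label{eq:rate}
\E\|G_\eta(x_{out})\|^2\le\frac{2L(P(x^0)-P(x^*))}{\rho T}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:ywh} follows by taking $\omega=\Delta$, since (\ref{eq:old}) implies (\ref{eq:new}) and $0<1-2\rho<1$.

\medskip
\noindent\textbf{Remarks.}
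Rounding to the nearest grid point also satisfies (\ref{eq:quant}), so Theorem~\ref{thm:main} covers this biased gradient quantizer with the same constants.

The proof relies on $\rho=O(1/m)$, which (\ref{eq:old}) already demands. This order is necessary for any condition that ignores the delay. Indeed, take $n=d=1$, $f(x)=Lx^2/2$, $h=0$, $x^0\ne0$ and $D(t)=0$ for all $t$. Then $\zeta_t=0$ and $x_m=(1-\rho m)x_0$, so the method diverges when $\rho m>2$. For the larger steps that mini-batches allow \cite{reddi,lili}, our argument does not replace a variance bound.

\subsection{Gradient Sparsification: Sparse-AsyLPG}

Sparse-AsyLPG \cite{ywh} differs from Algorithm~\ref{alg:asylpg} only in Step 7, where it applies the sparsifier of \cite{wangni,atomo}. The worker picks a budget $0<\varphi_t\le\|\alpha_t\|_1/\|\alpha_t\|_\infty$ and puts $p_i=\varphi_t|\alpha_{t,i}|/\|\alpha_t\|_1$. Independently for each coordinate, it sets $\beta_{t,i}=\alpha_{t,i}/p_i$ with probability $p_i$ and $\beta_{t,i}=0$ otherwise. It returns $\zeta_t=Q_b(\beta_t)$, or $\zeta_t=0$ if $\alpha_t=0$.

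\subsubsection{Theoretical Analysis}

Sparsification changes only the value of $\omega$ in (\ref{eq:precision}).

\begin{theorem}
\label{thm:sparse}
Let Assumption~\ref{as:smooth} hold, let $\varphi\in(0,d]$ be a lower bound on all the budgets, and put $\Gamma=(\Delta+1)d/\varphi+1$. If $\eta=\rho/L$ with $\rho>0$ and $8\rho^2m^2(\mu+1)\Gamma+\rho\le1$, then Sparse-AsyLPG satisfies (\ref{eq:rate}).
\end{theorem}

\noindent\textbf{Remarks.}
This implies \cite[Theorem 3]{ywh}. That result has the same $\Gamma$, an extra term $2\rho^2(\mu+1)\tau^2\Gamma$ in its condition and an extra factor $1/(1-2\rho)$ in its bound.

\section{Conclusion}

At the step sizes of \cite{ywh}, the exact snapshot gradient is enough to drive AsyLPG, and the workers' messages only need to be small. Bounding them by the movement of the epoch replaces the variance decomposition, the Lyapunov function and the delay count. It proves the convergence theorems for AsyLPG and Sparse-AsyLPG with fewer assumptions and a better constant.

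\clearpage

\section*{Supplementary Materials}

\section{Convergence Analysis for AsyLPG}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:error}}]
By Cauchy--Schwarz, every run satisfies $\|x_k-x_0\|^2\le mV$ for all $0\le k\le m$, and in particular for $k=D(t)$ and $k=t$. Using $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$ with (\ref{eq:precision}) in the first and last steps, and smoothness in the middle step, we get
\[
\E\|\zeta_t\|^2\le2(\omega+1)\,\E\|\alpha_t\|^2
\le2(\omega+1)L^2\,\E\|q_t-x_0\|^2
\le4(\omega+1)(\mu+1)L^2m\,\E V.
\]
Since $e_t=\zeta_t+(\nabla f(x_0)-\nabla f(x_t))$, it follows that
\[
\E\|e_t\|^2\le\big[8(\omega+1)(\mu+1)+2\big]L^2m\,\E V\le8(\mu+1)(\omega+2)L^2m\,\E V.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:descent}
Under Assumption~\ref{as:smooth}, with $\eta=\rho/L$, every update satisfies
\[
\frac\eta2\|G_\eta(x_t)\|^2\le P(x_t)-P(x_{t+1})+\frac\eta2\|e_t\|^2-\frac{1-\rho}{2\eta}\|x_{t+1}-x_t\|^2.
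\]
\end{lemma}

\begin{proof}
Let $\psi(y)=f(x_t)+\langle\nabla f(x_t),y-x_t\rangle+\frac1{2\eta}\|y-x_t\|^2+h(y)$. By the definition of the proximal operator, $\bar x=x_t-\eta G_\eta(x_t)$ minimizes $\psi$, and $x_{t+1}$ minimizes $\psi+\langle e_t,\cdot\rangle$. Both functions are $\frac1\eta$-strongly convex, so
\begin{align*}
\psi(x_t)-\psi(\bar x)&\ge\frac1{2\eta}\|x_t-\bar x\|^2=\frac\eta2\|G_\eta(x_t)\|^2,\\
\psi(\bar x)-\psi(x_{t+1})&\ge\frac1{2\eta}\|x_{t+1}-\bar x\|^2+\langle e_t,x_{t+1}-\bar x\rangle\ge-\frac\eta2\|e_t\|^2.
\end{align*}
Add the two lines. The claim follows because $\psi(x_t)=P(x_t)$ and, by smoothness of $f$, $\psi(x_{t+1})\ge P(x_{t+1})+\frac{1-\rho}{2\eta}\|x_{t+1}-x_t\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Sum Lemma~\ref{lem:descent} over one epoch, take expectations,\footnote{All expectations are finite. The iterates and errors are square integrable by induction over the updates, using (\ref{eq:precision}) and the Lipschitz continuity of $\nabla f_i$ and $\prox_{\eta h}$. Then $P(x_t)\ge P(x^*)$ is integrable by Lemma~\ref{lem:descent}.} and apply Lemma~\ref{lem:error} to each of the $m$ errors:
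\[
\frac\eta2\sum_{t=0}^{m-1}\E\|G_\eta(x_t)\|^2
\le\E\big[P(x_0)-P(x_m)\big]+\frac{8\rho^2m^2(\mu+1)(\omega+2)+\rho-1}{2\eta}\,\E V.
\]
The last term is nonpositive by (\ref{eq:new}). Each epoch starts where the previous one ends, so summing over the epochs gives $\frac{\eta T}{2}\E\|G_\eta(x_{out})\|^2\le P(x^0)-P(x^*)$. This is (\ref{eq:rate}).
\end{proof}

\section{Analysis for Sparse-AsyLPG}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sparse}}]
If $\alpha_t=0$, then $\zeta_t=\alpha_t$. Otherwise, condition on $\alpha_t$ and $\varphi_t$. The vector $\beta_t$ has mean $\alpha_t$, and
\[
\E\|\beta_t\|^2=\sum_{i:\,p_i>0}\frac{\alpha_{t,i}^2}{p_i}=\frac{\|\alpha_t\|_1^2}{\varphi_t}\le\frac d\varphi\|\alpha_t\|^2.
\]
Since $Q_b$ preserves the mean and satisfies (\ref{eq:quant}),
\[
\E\|\zeta_t-\alpha_t\|^2=\E\|\zeta_t\|^2-\|\alpha_t\|^2
\le(\Delta+1)\,\E\|\beta_t\|^2-\|\alpha_t\|^2\le(\Gamma-2)\|\alpha_t\|^2.
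\]
Thus (\ref{eq:precision}) holds with $\omega=\Gamma-2\ge0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
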